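# Tight error estimates in the presence of critical and unbounded multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a stationary point of a twice differentiable nonlinear program, the residual of the first-order conditions is known to be proportional to the primal-dual error exactly when the multiplier is noncritical. We construct a merit function, computed from first derivatives by one convex quadratic program, that is proportional to the error under a strictly weaker condition. The condition is necessary for any estimate that is to follow from the derivatives of order at most two at the stationary point. It holds at every Lagrange multiplier as soon as one of them satisfies the second-order sufficient condition. For fixed first derivatives and generic second derivatives, the estimate holds for all multiplier approximations $\Lambda$, however large, with the primal error weighted by $1+\|\Lambda\|$.

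**Key words.** error estimation – degenerate optimization – critical multipliers – Fritz John multipliers – quadratic growth – merit functions

## 1. Introduction

This paper concerns computable error estimates for the problem

$$\text{minimize}\quad f(z)\quad\text{subject to}\quad g(z)\le 0,\quad h(z)=0,\quad z\in\mathbf R^n, \tag{1}$$

where $g:\mathbf R^n\to\mathbf R^l$ and $h:\mathbf R^n\to\mathbf R^m$. Let $z_*$ be a stationary point at which the functions are twice differentiable, and let $\mathcal M\ne\emptyset$ be its set of Lagrange multipliers. Given an approximation $(z,\Lambda)$, we look for a quantity that is *tight*, meaning that it lies between two positive constants times the error $\|z-z_*\|+\operatorname{dist}(\Lambda,\mathcal M)$.

Hager and Gowda [12] proved, without a constraint qualification or strict complementarity, that the residual of the first-order conditions is tight near $(z_*,\Lambda_*)$ when $\Lambda_*$ satisfies the second-order sufficient condition (see also [9, 10]). Izmailov and Solodov [16] showed that the exact requirement is that $\Lambda_*$ be noncritical. This theory has been carried to less smooth data [14] and to nonpolyhedral constraints [20, 22], where noncriticality is again necessary. Critical multipliers, however, tend to attract Newton-type iterations [17]. They may also coexist with a multiplier satisfying the second-order sufficient condition, and Section 4 gives such a problem in which no function of the residual is tight.

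We pass this barrier by measuring the constraint violation differently. The resulting merit function $E$ is tight near a multiplier if and only if that multiplier is not *2-critical*, a property that adds a system of quadratic conditions to criticality (Theorem 1). No other merit function can do better on the basis of second-order information. At a 2-critical multiplier, some problem with the same derivatives through order two has other stationary points converging to $z_*$.

The theorem also treats unbounded multipliers. With the primal error weighted by $1+\|\Lambda\|$, the function $E$ is tight for all $\Lambda$ if and only if no Fritz John multiplier is 2-critical. However degenerate the first derivatives may be, this is the case for generic second derivatives (Theorem 2). Under the hypothesis of [12], and more generally under quadratic growth, $E$ is tight on every bounded set of multipliers (Proposition 1). If in addition the constraints are analytic, it bounds the primal error for all multipliers (Theorem 3). In [12], restrictions on the multipliers are removed only for affine constraints.

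In related work, Anitescu [2, 3] uses a quadratic program to estimate the distance to a minimizer with quadratic growth. Under quadratic growth of an exact penalty function, the results of Drusvyatskiy and Lewis [8] and Chieu et al. [7] show that a proximal linearized step estimates the primal error tightly. The idea of taking such a step comes from these papers, and the primal part of Proposition 1 has a counterpart there. In contrast, Theorem 1 needs no minimality, growth, or penalty parameter. It applies to individual multipliers and to unbounded ones, and its hypothesis is necessary. Square-root estimates were obtained by Gfrerer and Klatte [11] under a second-order constraint qualification, and by Izmailov and Solodov [15] for 2-regular equations. Our estimate is linear and two-sided, and evaluating it requires no knowledge of the derivatives at $z_*$.

The necessity statement is in the spirit of the Kuiper–Kuo theorem on sufficiency of jets [18] and its converse by Bochnak and Łojasiewicz [5], and we borrow the method of localized perturbations from that theory. Throughout, the primal error is measured from a single point $z_*$, and the constants are not computed explicitly.

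## 2. A merit function and 2-critical multipliers

Let $N=l+m$, and write $c_0=f$, $c=(c_1,\dots,c_N)=(g,h)$, and $\Lambda=(\lambda,\mu)$. Gradients are column vectors, $c'$ is the Jacobian of $c$, and $\mathcal L(z,\Lambda)=f(z)+\Lambda^{\mathsf T}c(z)$. We call $(z,\Lambda)$ a *stationary pair* if $z$ is feasible, $\nabla_z\mathcal L(z,\Lambda)=0$, $\lambda\ge0$, and $\lambda^{\mathsf T}g(z)=0$. Norms are Euclidean, and the positive constant $\beta$ may change from one occurrence to the next.

We assume throughout that $f$, $g$, and $h$ are differentiable near $z_*$ and twice differentiable at $z_*$, and that the set $\mathcal M$ of those $\Lambda$ for which $(z_*,\Lambda)$ is stationary is nonempty. With $a_i=\nabla c_i(z_*)$ and $H_i=\nabla^2c_i(z_*)$, we have

$$\begin{aligned}\nabla c_i(z_*+u)&=a_i+H_iu+o(\|u\|),\\ c_i(z_*+u)&=c_i(z_*)+a_i^{\mathsf T}u+\tfrac12u^{\mathsf T}H_iu+o(\|u\|^2).\end{aligned} \tag{2}$$

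Let $J_0=\{l+1,\dots,N\}$ and $\mathcal A=\{i\ge1:c_i(z_*)=0\}$. For $J_0\subset J\subset\{1,\dots,N\}$ and $y\in\mathbf R^N$, define

$$V_J(y)=\sum_{i\in J}|y_i|+\sum_{i\notin J}\max(y_i,0).$$

This function is Lipschitz continuous in $y$ and nondecreasing in $J$.

Given $(z,\Lambda)$, put $\nu=1+\|\Lambda\|$ and

$$J=J(z,\Lambda)=J_0\cup\{i\le l:\ \lambda_i>0,\ \lambda_i\ge-\nu g_i(z)\}.$$

Let $\bar\Lambda$ agree with $\Lambda$ on $J$ and vanish elsewhere. Apart from the factor $\nu$, this is the intermediate multiplier of [12, Section 4]. Define $\rho\ge0$ by

$$\rho^2=\min_{d\in\mathbf R^n}\ \big\{\|d\|^2+V_J(c(z)+c'(z)d)\big\}. \tag{3}$$

With slack variables, (3) is a convex quadratic program, and it always has a unique solution $d$. We compare the following three quantities:

$$\begin{aligned}
\sigma(z,\Lambda)&=\|\Lambda-\bar\Lambda\|+\|\nabla_z\mathcal L(z,\bar\Lambda)\|+\nu V_J(c(z)),\\
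E(z,\Lambda)&=\|\Lambda-\bar\Lambda\|+\|\nabla_z\mathcal L(z,\bar\Lambda)\|+\nu\rho,\\
e(z,\Lambda)&=\nu\|z-z_*\|+\operatorname{dist}(\Lambda,\mathcal M).
\end{aligned}$$

Both $\sigma$ and $E$ vanish at stationary pairs.

For bounded $\Lambda$, the weight $\nu$ is immaterial and $e$ is equivalent to the usual error. In that case, comparing terms index by index shows that $\|\Lambda-\bar\Lambda\|+\nu V_J(c(z))$ is within constant factors of

$$r=\|\min(\lambda,-g(z))\|+\|h(z)\|.$$

Hence, for $z$ near $z_*$ and bounded $\Lambda$, $\sigma$ is equivalent to the natural residual $\|\nabla_z\mathcal L(z,\Lambda)\|+r$ and to the merit function of [12].

**Lemma 1.** *There exist a neighborhood $\mathcal N$ of $z_*$ and a constant $\beta$ such that for every $z\in\mathcal N$ and every $\Lambda\in\mathbf R^N$,*

$$\sigma\le\beta E,\qquad E\le\beta e,\qquad e\le\beta(\sigma+\nu\|z-z_*\|). \tag{4}$$

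*Proof.* Put $t=\|z-z_*\|$. Choose $\mathcal N$ so small that $c$ and $c'$ are bounded on it, that $g_i(z)\le-\kappa<0$ for $i\notin\mathcal A$, and that, by (2),

$$\|\nabla_z\mathcal L(z,\bar\Lambda)-\nabla_z\mathcal L(z_*,\bar\Lambda)\|\le\beta\nu t,\qquad \|c(z)+c'(z)(z_*-z)-c(z_*)\|\le\beta t^2. \tag{5}$$

Taking $d=0$ in (3) gives $\rho^2\le V_J(c(z))\le\beta$. The minimizing $d$ satisfies $\|d\|\le\rho$, so $V_J(c(z))\le\rho^2+\beta\rho\le\beta\rho$. This proves the first inequality.

Let $\hat\Lambda$ be the point of $\mathcal M$ nearest to $\Lambda$, and consider an index $i\notin J$. If $\lambda_i\le0$ or $i\notin\mathcal A$, then $|\lambda_i|\le|\lambda_i-\hat\lambda_i|$. Otherwise, $0<\lambda_i<-\nu g_i(z)\le\beta\nu t$. Thus $\|\Lambda-\bar\Lambda\|\le\beta e$. Since $\nabla_z\mathcal L(z_*,\hat\Lambda)=0$, it follows from (5) that $\|\nabla_z\mathcal L(z,\bar\Lambda)\|\le\beta e$.

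If $J\subset\mathcal A$, then $V_J(c(z_*))=0$, and the choice $d=z_*-z$ in (3) gives $\rho\le\beta t$. If not, some $i\notin\mathcal A$ has $\lambda_i\ge\kappa\nu$ and $\hat\lambda_i=0$, whence $\nu\rho\le\beta\nu\le\beta e$. This proves the second inequality.

For the third, we use Hoffman's theorem [13], as in [12]: the distance to the solution set of a consistent linear system is at most a constant times the violation of that system. Applied to the system defining $\mathcal M$, it gives

$$\operatorname{dist}(\bar\Lambda,\mathcal M)\le\beta\Big(\|\nabla_z\mathcal L(z_*,\bar\Lambda)\|+\sum_{i\in J\setminus\mathcal A}\lambda_i\Big).$$

For $i\in J\setminus\mathcal A$, we have $\lambda_i\le\nu\le\nu|g_i(z)|/\kappa\le\sigma/\kappa$. Together with (5) and $\|\Lambda-\bar\Lambda\|\le\sigma$, this completes the proof. □

To handle large multipliers, we normalize them. The map $\pi(\Lambda)=(1,\Lambda)/\nu$ is a homeomorphism of $\mathbf R^N$ onto the part $\omega_0>0$ of the compact set

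$$\Sigma=\{\omega=(\omega_0,\dots,\omega_N):\ \omega_0\ge0,\ \omega_0+\|(\omega_1,\dots,\omega_N)\|=1\}.$$

Let $\Omega$ be the set of Fritz John multipliers in $\Sigma$. Thus $\omega\in\Omega$ means that $\sum_{i=0}^N\omega_ia_i=0$, that $\omega_i\ge0$ for $0\le i\le l$, and that $\omega_i=0$ for $i\notin\mathcal A\cup\{0\}$. The elements of $\Omega$ with $\omega_0>0$ form $\pi(\mathcal M)$.

We call $\omega\in\Omega$ *critical* if there exist a set $J$ with $J_0\subset J\subset\mathcal A$, a unit vector $w\in\mathbf R^n$, and $\eta=(\eta_0,\dots,\eta_N)$ such that

$$\omega_i=\eta_i=0\ \text{ if } i\notin J\cup\{0\},\qquad \eta_i\ge0\ \text{ if } 0\le i\le l\text{ and }\omega_i=0, \tag{6}$$

$$\sum_{i=0}^N(\omega_iH_iw+\eta_ia_i)=0, \tag{7}$$

$$a_i^{\mathsf T}w=0\quad(i\in J),\qquad a_i^{\mathsf T}w\le0\quad(i\in\mathcal A\setminus J). \tag{8}$$

We call it *2-critical* if $J$, $w$, and $\eta$ can be chosen so that, in addition, some $v\in\mathbf R^n$ satisfies

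$$a_i^{\mathsf T}v+w^{\mathsf T}H_iw=0\quad(i\in J),\qquad a_i^{\mathsf T}v+w^{\mathsf T}H_iw\le0\quad(i\in\mathcal A\setminus J). \tag{9}$$

The same terms are applied to $\Lambda\in\mathcal M$ through $\pi(\Lambda)$. When $\omega_0>0$, we can make $\eta_0=0$ by subtracting a multiple of $\omega$ from $\eta$, and (6)–(8) then reduce to criticality in the sense of [16].

**Lemma 2.** *A point $\omega\in\Sigma$ is a critical element of $\Omega$ if and only if there is a sequence $(z_k,\Lambda_k)$ with*

$$0<t_k=\|z_k-z_*\|\to0,\qquad \pi(\Lambda_k)\to\omega, \tag{10}$$

*and $\sigma(z_k,\Lambda_k)=o(\nu_kt_k)$, where $\nu_k=1+\|\Lambda_k\|$. It is a 2-critical element of $\Omega$ if and only if there is a sequence satisfying (10) and $E(z_k,\Lambda_k)=o(\nu_kt_k)$.*

*Proof.* Suppose that (10) holds and $\sigma(z_k,\Lambda_k)=o(\nu_kt_k)$. After passing to a subsequence, the set $J=J(z_k,\Lambda_k)$ is independent of $k$, and $(z_k-z_*)/t_k\to w$. The vectors $\omega^k=(1,\bar\Lambda_k)/\nu_k$ converge to $\omega$. They vanish outside $J\cup\{0\}$, and their components $0,\dots,l$ are nonnegative. Moreover,

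$$\sum_{i=0}^N\omega_i^k\nabla c_i(z_k)=o(t_k),\qquad V_J(c(z_k))=o(t_k). \tag{11}$$

Letting $k\to\infty$ shows that $J\subset\mathcal A$ and $\omega\in\Omega$. Dividing the second relation in (11) by $t_k$ and taking the limit gives (8).

The vectors $\eta^k=(\omega^k-\omega)/t_k$ satisfy (6). By (2), (11), and $\sum_i\omega_ia_i=0$,

$$\sum_i\eta_i^ka_i\to-\sum_i\omega_iH_iw.$$

The $\eta$ satisfying (6) form a polyhedral cone, and linear images of polyhedral cones are closed. Hence some such $\eta$ satisfies (7), and $\omega$ is critical.

Now suppose that $E(z_k,\Lambda_k)=o(\nu_kt_k)$. By Lemma 1, the preceding argument applies. In addition, the solutions $d_k$ of (3) satisfy

$$\|d_k\|=o(t_k),\qquad V_J(c(z_k)+c'(z_k)d_k)=o(t_k^2).$$

Put $v_k=2(z_k-z_*+d_k)/t_k^2$. Since $(\nabla c_i(z_k)-a_i)^{\mathsf T}d_k=o(t_k^2)$, we obtain from (2) that

$$c_i(z_k)+\nabla c_i(z_k)^{\mathsf T}d_k=\tfrac12t_k^2\big(a_i^{\mathsf T}v_k+w^{\mathsf T}H_iw+o(1)\big)\quad\text{for } i\in\mathcal A.$$

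Thus the violation of the linear system (9) at $v_k$ tends to zero. The right sides for which a linear system is solvable form a polyhedral cone, which is closed. Therefore (9) has a solution, and $\omega$ is 2-critical.

Conversely, let (6)–(8) hold. Let $v$ satisfy (9) in the 2-critical case, and let $v=0$ when only criticality is assumed. For small $t>0$, define

$$\begin{gathered}z(t)=z_*+tw+\tfrac12t^2v,\qquad \theta(t)=\omega+t\eta+t^2(1,0,\dots,0),\\ \Lambda(t)=\frac{(\theta_1(t),\dots,\theta_N(t))}{\theta_0(t)}.\end{gathered} \tag{12}$$

By (6), $\theta_0(t)>0$ and $\lambda(t)\ge0$, and $\Lambda(t)$ vanishes outside $J$. As $t\to0$, we have $\nu\theta_0(t)\to1$, $\pi(\Lambda(t))\to\omega$, and $\|z(t)-z_*\|/t\to1$. By (2), (7), and (8),

$$\sum_{i=0}^N\theta_i(t)\nabla c_i(z(t))=o(t),\qquad V_J(c(z(t)))=O(t^2), \tag{13}$$

and $O(t^2)$ becomes $o(t^2)$ when (9) holds.

Each nonzero $\lambda_i(t)/\nu$ is at least a positive constant times $t$, while the corresponding $g_i(z(t))$ is $O(t^2)$. Consequently, $\bar\Lambda(t)=\Lambda(t)$ and $J(z(t),\Lambda(t))\subset J$ for small $t$. It follows that $\sigma=o(\nu t)$ along (12). When (9) holds, $\rho^2\le V_J(c(z(t)))=o(t^2)$, and hence $E=o(\nu t)$. □

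## 3. Error estimates

By a *third-order modification* of (1), we mean a problem obtained by adding to each $c_i$, $0\le i\le N$, a $C^2$ function that vanishes at $z_*$ together with its first and second derivatives. Our main result is the following.

**Theorem 1.** *Suppose that $f$, $g$, and $h$ are twice differentiable at $z_*$ and that $\mathcal M\ne\emptyset$. For any nonempty closed set $\mathcal K\subset\Sigma$, the following statements are equivalent.*

*(a) $\mathcal K$ contains no 2-critical element of $\Omega$.*

*(b) There exist $\gamma,\delta>0$ such that*

$$\gamma^{-1}E(z,\Lambda)\ \le\ (1+\|\Lambda\|)\|z-z_*\|+\operatorname{dist}(\Lambda,\mathcal M)\ \le\ \gamma E(z,\Lambda) \tag{14}$$

*whenever $\|z-z_*\|\le\delta$ and $\operatorname{dist}(\pi(\Lambda),\mathcal K)\le\delta$.*

*(c) For each third-order modification of (1), there exists $\delta>0$ such that the modified problem has no stationary pair with $0<\|z-z_*\|\le\delta$ and $\operatorname{dist}(\pi(\Lambda),\mathcal K)\le\delta$.*

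*Statements (a) and (b) remain equivalent when "2-critical" is replaced by "critical" and $E$ is replaced by $\sigma$.*

*Proof.* Assume (a). There exist $\gamma,\delta>0$ such that $\nu\|z-z_*\|\le\gamma E$ on the set described in (b). Otherwise, by the compactness of $\Sigma$, we could find a sequence satisfying (10) and $E(z_k,\Lambda_k)=o(\nu_kt_k)$ with $\omega\in\mathcal K$, contrary to Lemma 2. The three inequalities in (4) now give (14). Conversely, if $\mathcal K$ contains a 2-critical element, the sequence supplied by Lemma 2 violates (14). The same arguments prove the assertion about $\sigma$.

A third-order modification does not affect (a). Hence, if (a) holds, then (b) holds for every modified problem. Since $E$ vanishes at stationary pairs, (c) follows.

It remains to show that (c) fails when some $\omega\in\mathcal K$ is 2-critical. With the notation of (12), let $t_k=4^{-k}$, $z_k=z(t_k)$, and $\theta^k=\theta(t_k)$, where $k$ is large. Fix an index $j$ with $\omega_j\ne0$, and define

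$$\alpha_i^k=\begin{cases}0&i=0,\\-c_i(z_k)&i\in J,\\-\max(c_i(z_k),0)&\text{otherwise,}\end{cases}\qquad 
b_j^k=-\frac1{\theta_j^k}\sum_{i=0}^N\theta_i^k\nabla c_i(z_k),$$

with $b_i^k=0$ for $i\ne j$. By the 2-critical case of (13), $\alpha_i^k=o(t_k^2)$ and $b_i^k=o(t_k)$.

Let $\chi$ be a smooth function that equals 1 near the origin and is supported in the ball of radius $1/4$ about the origin. Put

$$\psi_i(z)=\sum_k\chi\Big(\frac{z-z_k}{t_k}\Big)\big(\alpha_i^k+(b_i^k)^{\mathsf T}(z-z_k)\big).$$

The $k$-th term is supported in the annulus $t_k/2<\|z-z_*\|<2t_k$, and these annuli are disjoint. This term, its gradient, and its Hessian are uniformly $o(t_k^2)$, $o(t_k)$, and $o(1)$, respectively. Thus $\psi_i$ is $C^2$ and vanishes at $z_*$ together with its first and second derivatives.

For the modified functions $c_i+\psi_i$, the point $z_k$ is feasible, the constraints in $J$ are active there, and $\sum_i\theta_i^k\nabla(c_i+\psi_i)(z_k)=0$. Hence $(z_k,\Lambda(t_k))$ is a stationary pair. Since $z_*\ne z_k\to z_*$ and $\pi(\Lambda(t_k))\to\omega$, (c) fails. □

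Taking $\mathcal K=\{\pi(\Lambda_*)\}$ gives an estimate near the pair $(z_*,\Lambda_*)$. In this case, the assertion about $\sigma$ is the theorem of [16], which contains the estimate of [12]. Near a noncritical multiplier, $\sigma$, $E$, and $e$ are therefore all equivalent, and nothing is lost by using $E$. At the other extreme, $\mathcal K=\Sigma$ places no restriction on $\Lambda$.

Statement (c) shows that (a) cannot be weakened by choosing another merit function. If (a) fails, then no quantity that vanishes at stationary pairs bounds the error for all problems having the given derivatives through order two.

Theorem 1 also determines what the classical residual can deliver at a critical multiplier that is not 2-critical.

**Corollary 1.** *If $\Lambda_*\in\mathcal M$ is not 2-critical, then there is a constant $\gamma$ such that for all $(z,\Lambda)$ near $(z_*,\Lambda_*)$,*

$$\|z-z_*\|+\operatorname{dist}(\Lambda,\mathcal M)\le\gamma\big(\|\nabla_z\mathcal L(z,\Lambda)\|+r^{1/2}\big).$$

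*If $\Lambda_*$ is critical, the exponent $1/2$ cannot be increased.*

*Proof.* Near $(z_*,\Lambda_*)$, we have $\|\Lambda-\bar\Lambda\|\le\beta r\le\beta r^{1/2}$ and $\rho^2\le V_J(c(z))\le\beta r$. The estimate therefore follows from (14). If $\Lambda_*$ is critical, then along (12) with $v=0$, we have $\|z-z_*\|=t$, $\nabla_z\mathcal L=o(t)$, and $r=O(t^2)$. This excludes any larger exponent. □

Next we show that (a) typically holds with $\mathcal K=\Sigma$. The values and the first derivatives are held fixed, so that any dependence among the constraint gradients is preserved.

**Theorem 2.** *Fix $c(z_*)$ and $a_0,\dots,a_N$ with $\mathcal M\ne\emptyset$. In the space of tuples $H=(H_0,\dots,H_N)$ of symmetric matrices, there is a closed semialgebraic set of positive codimension outside which no element of $\Omega$ is 2-critical. For any problem whose Hessians at $z_*$ lie outside this set, (14) holds for all $z$ near $z_*$ and all $\Lambda\in\mathbf R^N$.*

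*Proof.* Suppose that $\omega\in\Omega$ satisfies (6)–(9). Multiplying $\sum_i\omega_ia_i=0$ by $w$ gives the first identity below. Multiplying (7) by $w$ and adding $\sum_i\omega_ia_i^{\mathsf T}v=0$ gives the second:

$$\omega_0a_0^{\mathsf T}w=0,\qquad \omega_0(a_0^{\mathsf T}v+w^{\mathsf T}H_0w)+\eta_0a_0^{\mathsf T}w=0. \tag{15}$$

Let $P=\{i:\omega_i\ne0\}$ and $Q=P\cup\{i:\eta_i\ne0\}$. By (8), (9), and (15), we have $a_i^{\mathsf T}w=0$ for all $i\in Q$, and $w^{\mathsf T}H_iw=-a_i^{\mathsf T}v$ for all $i\in P$. Define

$$\begin{aligned}W&=\{u\in\mathbf R^n:a_i^{\mathsf T}u=0\text{ for }i\in Q\},\\ Y&=\Big\{y\in\mathbf R^{N+1}:\ y_i=0\text{ for }i\notin P,\ \sum_iy_ia_i=0\Big\},\end{aligned}$$

and $\Phi_H(y,u,u')=\sum_iy_iu^{\mathsf T}H_iu'$. Then $0\ne w\in W$ and $0\ne\omega\in Y$. Equation (7) and the formula for $w^{\mathsf T}H_iw$ give

$$\Phi_H(\omega,w,u)=0\ \text{ for all }u\in W,\qquad \Phi_H(y,w,w)=0\ \text{ for all }y\in Y. \tag{16}$$

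There are finitely many possible pairs $(W,Y)$, and they do not depend on $H$. Fix one, and let $p=\dim W$ and $q=\dim Y$. Given nonzero $w\in W$ and $\omega\in Y$, extend them to bases $u^1=w,\dots,u^p$ of $W$ and $y^1=\omega,\dots,y^q$ of $Y$. The $q$ symmetric matrices $\sum_iy_i^jH_i$ can be prescribed arbitrarily. Hence the functionals $H\mapsto\Phi_H(y^j,u^k,u^{k'})$, $k\le k'$, are linearly independent. Condition (16) states that exactly $p+q-1$ specified ones among them vanish.

Since (16) is homogeneous, we may let $(w,\omega)$ range over a product of unit spheres, which has dimension $p+q-2$. If $D$ is the dimension of the space of tuples $H$, then the triples $(w,\omega,H)$ satisfying (16) form a semialgebraic set of dimension at most

$$(p+q-2)+D-(p+q-1)=D-1.$$

Projection and closure do not increase the dimension of a semialgebraic set [4, Section 2.8]. Taking the union over the pairs $(W,Y)$ proves the first assertion. The second follows from Theorem 1 with $\mathcal K=\Sigma$. □

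As an illustration, let $n=1$ and $f(z)=h(z)=z^2$. Then $z_*=0$, $\mathcal M=\mathbf R$, and $\mu=-1$ is critical. Condition (9) reads $2w^2=0$, so no element of $\Omega$ is 2-critical. Indeed, $\rho=|z|/2$, and $e/2\le E\le5e/2$ for all $z$ and $\mu$.

## 4. An application

We now specialize to minimizers. Let $\mathcal C$ be the critical cone, consisting of those $w$ with $a_i^{\mathsf T}w=0$ for $i\in J_0$ and $a_i^{\mathsf T}w\le0$ for $i\in\mathcal A\cup\{0\}$. Consider the second-order sufficient condition in which the multiplier may depend on the direction (see [6]):

$$\text{for each nonzero }w\in\mathcal C,\text{ some }\Lambda\in\mathcal M\text{ satisfies }\ w^{\mathsf T}\nabla_z^2\mathcal L(z_*,\Lambda)w>0. \tag{17}$$

The hypothesis of [12] is the special case in which one multiplier serves for every $w$. Consider also the growth condition that, for some $\alpha>0$,

$$|f(z)-f(z_*)|+V_{J_0}(c(z))\ge\alpha\|z-z_*\|^2\quad\text{for all }z\text{ near }z_*. \tag{18}$$

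**Proposition 1.** *Condition (17) implies (18), and (18) implies that no element of $\mathcal M$ is 2-critical. Hence, under either condition, for each $R>0$ there exist $\gamma,\delta>0$ such that (14) holds whenever $\|z-z_*\|\le\delta$ and $\|\Lambda\|\le R$. If the Mangasarian–Fromovitz constraint qualification also holds at $z_*$, the restriction on $\Lambda$ can be dropped.*

*Proof.* The first implication is classical, and we recall the argument. If (18) fails, then its left side is $o(t_k^2)$ along a sequence with $0<t_k=\|z_k-z_*\|\to0$ and $(z_k-z_*)/t_k\to w$. By (2), $w\in\mathcal C$. For any $\Lambda\in\mathcal M$,

$$\begin{aligned}\tfrac12t_k^2w^{\mathsf T}\nabla_z^2\mathcal L(z_*,\Lambda)w+o(t_k^2)&=\mathcal L(z_k,\Lambda)-f(z_*)\\&\le|f(z_k)-f(z_*)|+\|\Lambda\|V_{J_0}(c(z_k))=o(t_k^2),\end{aligned}$$

which contradicts (17).

If a multiplier with $\omega_0>0$ is 2-critical, then (15) gives $a_0^{\mathsf T}w=0$ and $a_0^{\mathsf T}v+w^{\mathsf T}H_0w=0$. Along (12), both $f(z(t))-f(z_*)$ and $V_{J_0}(c(z(t)))$ are then $o(t^2)$, which contradicts (18).

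We now apply Theorem 1 with $\mathcal K=\pi(\{\Lambda:\|\Lambda\|\le R\})$. Under the constraint qualification, every element of $\Omega$ has $\omega_0>0$, and we may take $\mathcal K=\Sigma$. □

For example, consider the problem

$$\text{minimize}\quad z_2\quad\text{subject to}\quad z_1^2-z_2\le0,\quad -z_1^2-z_2\le0.$$

Here $z_*=0$, the Mangasarian–Fromovitz constraint qualification holds, and $\mathcal M=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$. The hypothesis of [12] holds at $(1,0)$, while $\lambda_*=(\frac12,\frac12)$ is critical. A critical multiplier persists under all small changes of the Hessians, so Theorem 2 has no analogue for criticality.

For $\lambda=\lambda_*$ and small $z$, we have $\sigma=2\nu\max(z_1^2,|z_2|)$. This takes the same value at $(t,0)$ and at $(0,t^2)$, although the errors at these points are $t$ and $t^2$. Thus no function of $\sigma$ is tight. In contrast, (3) gives $\rho=t/2$ at the first point and $\rho=t^2$ at the second.

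Without a constraint qualification, some restriction on $\Lambda$ is needed in Proposition 1, even for $C^\infty$ data. Following an example of Robinson [21], let $f(z)=z^2$ and $h(z)=e^{-1/z^2}\sin(1/z)$, with $h(0)=0$. Then (17) holds at $z_*=0$, yet each point $1/(k\pi)$ is stationary. For analytic constraints, this cannot happen.

**Theorem 3.** *Suppose that $f$ is twice differentiable at $z_*$, that $g$ and $h$ are real analytic near $z_*$, that $\mathcal M\ne\emptyset$, and that (18) holds. Then there exist $\gamma,\delta>0$ such that whenever $\|z-z_*\|\le\delta$, we have*

$$\|z-z_*\|\le\gamma E(z,\Lambda)\quad\text{for all }\Lambda\in\mathbf R^N,\qquad \inf_\Lambda E(z,\Lambda)\le\gamma\|z-z_*\|.$$

*Proof.* The second inequality follows from Lemma 1 by taking any fixed $\Lambda\in\mathcal M$. For the first, replace $f$ by its quadratic Taylor polynomial at $z_*$. This preserves (18), with a smaller $\alpha$, and it changes $E$ by $o(\|z-z_*\|)$ uniformly in $\Lambda$. We may therefore assume that $f$ is analytic.

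We claim that for all $x$ near $z_*$ and all $\Lambda\in\mathbf R^N$,

$$|f(x)-f(z_*)|\le\beta\Big(\|x-z_*\|\,\|\nabla_z\mathcal L(x,\Lambda)\|+\sum_{i=1}^N|\Lambda_ic_i(x)|\Big). \tag{19}$$

Without constraints, this is the inequality of Bochnak and Łojasiewicz [5], and we adapt its standard proof by curve selection. The sum on the right is the complementarity measure of [1].

If (19) fails, then for some $\omega^*\in\Sigma$, the point $(z_*,\omega^*,0)$ lies in the closure of the semianalytic set of triples $(x,\omega,\epsilon)$ with $\omega_0>0$ and

$$\|x-z_*\|^2\Big\|\sum_{i=0}^N\omega_i\nabla c_i(x)\Big\|^2+\sum_{i=1}^N\omega_i^2c_i(x)^2<\epsilon\,\omega_0^2\,(f(x)-f(z_*))^2.$$

By the curve selection lemma [19], there is an analytic curve $(x(s),\omega(s),\epsilon(s))$ that starts at this point and lies in the set for small $s>0$. Put $\Lambda_i(s)=\omega_i(s)/\omega_0(s)$ and $\phi(s)=f(x(s))-f(z_*)$. Then $\phi(0)=0$ and $\phi(s)\ne0$ for small $s>0$. Along the curve, the expression in parentheses in (19) is $o(|\phi(s)|)$.

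Inspection of the leading term shows that any function $u$ analytic at $0$ satisfies $\|su'(s)\|\le\beta\|u(s)\|$ for small $s>0$, and also that $|s\phi'(s)|\ge|\phi(s)|/2$. Apply the first fact to $x(s)-z_*$ and to each $c_i(x(s))$ in the identity

$$s\phi'(s)=\nabla_z\mathcal L(x(s),\Lambda(s))^{\mathsf T}sx'(s)-\sum_{i=1}^N\Lambda_i(s)\,s\frac{d}{ds}c_i(x(s)).$$

This gives $|s\phi'(s)|=o(|\phi(s)|)$, a contradiction. Thus (19) holds.

Now let $z$ be near $z_*$, let $\Lambda$ be arbitrary, and let $J$, $\bar\Lambda$, $\rho$, and $d$ be the quantities associated with $(z,\Lambda)$. If $\rho\ge\|z-z_*\|$, there is nothing to prove. Otherwise, $x=z+d$ is also near $z_*$. Since $\|d\|\le\rho$, we have

$$V_J(c(x))\le\beta\rho^2,\qquad \|\nabla_z\mathcal L(x,\bar\Lambda)\|\le\|\nabla_z\mathcal L(z,\bar\Lambda)\|+\beta\nu\rho\le\beta E(z,\Lambda).$$

Because $\bar\Lambda$ vanishes outside $J$, (18) and (19), applied at $(x,\bar\Lambda)$, yield

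$$\|x-z_*\|^2\le\beta\big(\|x-z_*\|\,E(z,\Lambda)+\nu\rho^2\big).$$

Since $\nu\rho^2\le E(z,\Lambda)^2$, we conclude that $\|x-z_*\|\le\beta E(z,\Lambda)$. Finally, $\|z-z_*\|\le\|x-z_*\|+\rho\le\beta E(z,\Lambda)$. □

In summary, a single multiplier satisfying the second-order sufficient condition makes $E$ a tight estimate of the primal-dual error on every bounded set of multipliers, the critical ones included. If the constraints are also analytic, then $\inf_\Lambda E(z,\Lambda)$ is a tight estimate of $\|z-z_*\|$ that depends on $z$ alone.

## References

1. Andreani, R., Martínez, J.M., Svaiter, B.F. (2010): A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554
2. Anitescu, M. (2000): Degenerate nonlinear programming with a quadratic growth condition. SIAM J. Optim. **10**, 1116–1135
3. Anitescu, M. (2005): On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints. SIAM J. Optim. **15**, 1203–1236
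4. Bochnak, J., Coste, M., Roy, M.-F. (1998): Real Algebraic Geometry. Springer, Berlin
5. Bochnak, J., Łojasiewicz, S. (1971): A converse of the Kuiper–Kuo theorem. In: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. **192**, pp. 254–261. Springer, Berlin
6. Bonnans, J.F., Shapiro, A. (2000): Perturbation Analysis of Optimization Problems. Springer, New York
7. Chieu, N.H., Hien, L.V., Nghia, T.T.A., Tuan, H.A. (2019): Second order optimality conditions for strong local minimizers via subgradient graphical derivative. arXiv:1903.05746
8. Drusvyatskiy, D., Lewis, A.S. (2018): Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**, 919–948
9. Facchinei, F., Fischer, A., Kanzow, C. (1998): On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32
10. Fischer, A. (2002): Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. **94**, 91–124
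11. Gfrerer, H., Klatte, D. (2016): Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75
12. Hager, W.W., Gowda, M.S. (1999): Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192
13. Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities. J. Res. Natl. Bureau Standards **49**, 263–265
14. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V. (2013): A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. Math. Program. **142**, 591–604
15. Izmailov, A.F., Solodov, M.V. (2001): Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications. Math. Program. **89**, 413–435
16. Izmailov, A.F., Solodov, M.V. (2012): Stabilized SQP revisited. Math. Program. **133**, 93–120
17. Izmailov, A.F., Solodov, M.V. (2015): Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP **23**, 1–26
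18. Kuo, T.-C. (1969): On $C^0$-sufficiency of jets of potential functions. Topology **8**, 167–171
19. Łojasiewicz, S. (1965): Ensembles semi-analytiques. Institut des Hautes Études Scientifiques, Bures-sur-Yvette
20. Mordukhovich, B.S., Sarabi, M.E. (2019): Criticality of Lagrange multipliers in variational systems. SIAM J. Optim. **29**, 1524–1557
21. Robinson, S.M. (1982): Generalized equations and their solutions, part II: Applications to nonlinear programming. Math. Program. Study **19**, 200–221
22. Zheng, X., Ding, C. (2026): Joint error bounds and quadratic growth in nonlinear semidefinite programming. arXiv:2612.26632
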